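# A Classification of the Local and Equivariant Skorohod Representations

Claude

*Autonomous unpublished manuscript*

A simultaneous Skorohod representation assigns to every law $Q$ on $\mathbb R^p$ a random vector $X_Q$ with that law, all on one probability space, so that weak convergence becomes convergence in probability. For $p\ge2$ we determine all such representations which commute with translations and are local, in the sense that the law of $X_Q$ on an event determines $X_Q$ on that event. Each is obtained by nesting two constructions: quadratic optimal transportation and the Gauss map transport of Bogachev and Kolesnikov. No cost, monotonicity or structure on the probability space is assumed. Under an absolute continuity condition the convergence is almost sure. In an infinite-dimensional separable Banach space, no representation of this kind is almost surely continuous.

*Key words and phrases:* Skorohod representation, optimal transportation plans, multivariate quantiles, monotone dependence, Gauss map transport.

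## 1. INTRODUCTION

The quantile transform realizes all the laws on the line on a single probability space. It commutes with translations, is compatible with conditioning, and turns weakly convergent laws into convergent random variables. None of these properties mentions the order of the line, so they can be required in any dimension.

DEFINITION 1.1. A *local representation* on $\mathbb R^p$ is a family $\{X_Q\}$ of random vectors (r.v.'s) on a probability space $(\Omega,\sigma,\nu)$, indexed by all the Borel probability measures on $\mathbb R^p$, such that $\mathscr L(X_Q)=Q$ and:

**(E)** If $Q'$ is the translate of $Q$ by $y$, then $X_{Q'}=X_Q+y$ almost surely (a.s.).

**(L)** If $\nu(B)>0$ and $\mathscr L(X_Q\mid B)=\mathscr L(X_{Q'}\mid B)$, then $X_Q=X_{Q'}$ a.s. on $B$.

**(C)** If $Q_n\to Q$ weakly, then $X_{Q_n}\to X_Q$ in probability.

Continuity alone, even almost sure continuity, can be achieved on every Polish space [2]. Optimal transportation gives all three properties. Fix a r.v. $U$ with a density and let $X_Q=\nabla\varphi_Q(U)$, with $\varphi_Q$ convex [4, 6, 14]. When second moments are finite, $(U,X_Q)$ is the optimal transportation plan (o.t.p.) for the quadratic cost. Locality holds because optimal maps are unique and their restrictions are optimal. Continuity, in the almost sure form, is due to Tuero [19], Heinich and Lootgieter [13], and Cuesta-Albertos, Matrán and Tuero-Díaz [7].

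Our purpose is to prove the converse, that is, to find all local representations. The answer involves a r.v. $U$ and a real random variable $h$, called the *level*. Informally, the outcomes take their shares of $Q$ in decreasing order of level. A level of positive probability takes its share by optimal transportation from $U$, with all the lower levels placed at the origin. An outcome whose level has probability zero takes the remaining point which is extreme in the direction $U$.

Theorem 6.1 states that, for $p\ge2$, every local representation has this form, and it identifies exactly which pairs $(h,U)$ occur. Thus the reference vector, the quadratic cost and convexity are all consequences of (E), (L) and (C). We indicate three applications.

### 1.1. *Multivariate Quantiles and Monotone Dependence*

In [7] the stability of o.t.p.'s is offered as a reason for using them to define multidimensional monotone dependence. They have since been used to define comonotonicity [10], and quantiles and ranks [5, 12]. Competing definitions are compared in [8, 15]. In these works cyclical monotonicity is a chosen starting point.

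Our theorem shows how far that choice is forced. Every quantile transform satisfying (E), (L) and (C) is a limit of cyclically monotone couplings. It is itself cyclically monotone with respect to a single r.v. precisely when its two-point laws rank almost every three outcomes in all six orders (Corollary 6.2).

### 1.2. *Transport by Gauss Maps*

Let $U$ have a positive density on the unit ball and take $h=\|U\|$. We then obtain the inverse of the map which Bogachev and Kolesnikov [3] associated with the Gauss curvature flow. They proved its existence and uniqueness for laws equivalent to Lebesgue measure on a convex body. Theorems 3.2 and 7.1 give existence, uniqueness and almost sure stability for arbitrary $Q$. Theorem 6.1 shows that there is no third mechanism besides this one and optimal transportation.

### 1.3. *Almost Sure Constructions and Dimension*

Tuero [19] showed by a Gaussian example that optimal maps in a Hilbert space may fail to converge a.s., and suggested that almost sure convergence is peculiar to finite dimension. Theorem 7.2 proves this for every construction of our type: a separable Banach space has an almost surely continuous local representation if and only if it is finite-dimensional.

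The main step of the classification is to attach a direction to almost every pair of outcomes and to show that these directions come from a configuration of points, possibly with infinitely many scales. Finite systems of directions of this kind appear in [18], and the acyclicity in Lemma 4.1(a) is the comparability axiom of [1]. We borrow from [17] the passage from monotonicity to cyclical monotonicity, and from [3] the limiting procedure used for existence.

## 2. NOTATION AND PRELIMINARY RESULTS

Throughout, $p\ge2$. The letters $a,b,c,d,o$ denote points of $\Omega$, and "a.e." for several points refers to the product measure. We say that $Y$ *takes $y$ on $B$* if $\nu(B\cap\{Y=y\})>0$. The *support of $Y$ on $B$* is that of the measure $\nu(B\cap\{Y\in\cdot\})$.

A subset of $\mathbb R^p\times\mathbb R^p$ is *cyclically monotone* if $\sum_{i=1}^k\langle u_i,y_i-y_{i+1}\rangle\ge0$ for any points $(u_i,y_i)$ in it, where $y_{k+1}=y_1$. The notion is symmetric in the two coordinates. The set is *monotone* if this holds for $k=2$.

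PROPOSITION 2.1 ([14, 16]). *A cyclically monotone set is contained in the subdifferential of a proper lower semicontinuous convex function. Any two laws on $\mathbb R^p$ have a coupling with cyclically monotone support, and weak limits of such couplings have cyclically monotone support.*

The next two facts are standard.

PROPOSITION 2.2. (a) *If $(W,Y_n)\to(W,Y)$ in law, the law of $W$ being fixed, then $(W,G(W),Y_n)\to(W,G(W),Y)$ in law for every Borel map $G$. In particular, if $Y=G(W)$, then $Y_n-G(W)\to0$ in probability.*

(b) *If $(K_t)$ is an increasing family of closed sets in a Euclidean space, then $\overline{\bigcup_{s<t}K_s}=K_t=\bigcap_{s>t}K_s$ for all but countably many $t$.*

Part (a) follows from Lusin's theorem. For (b), discard the numbers $\inf\{t:K_t\cap O\ne\emptyset\}$, where $O$ runs over a countable base.

The following is the theorem of Saks and Yu [17], in the form we need.

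PROPOSITION 2.3. *A monotone map $T:\mathbb R^p\to\mathbb R^p$ with finite range is cyclically monotone.*

*Proof.* The fibres of two values $u\ne u'$ are weakly separated by a hyperplane orthogonal to $u-u'$. Hence $T$ is constant on the open cells of a finite hyperplane arrangement, and its jump across each facet is normal to that facet. Its distributional curl therefore vanishes, so $T=\nabla\psi$ a.e., and $\psi$ is convex because $T$ is monotone. Each point $(z,T(z))$ is monotonically related to the gradients of $\psi$ on the cells, hence to all subgradients. By maximality of $\partial\psi$, we have $T(z)\in\partial\psi(z)$. ∎

A *reference* is a pair of measurable maps $h:\Omega\to[0,1]$ and $U:\Omega\to\mathbb R^p$. A level $t$ is *heavy* if $\nu(h=t)>0$. We write $\Omega_*$ for the event on which $h$ is not heavy.

DEFINITION 2.4. A r.v. $Y$ is *$(h,U)$-monotone* if:

**(M1)** $\langle U(a),Y(a)-Y(b)\rangle\ge0$ for a.e. $(a,b)$ with $h(b)<h(a)$.

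**(M2)** For each heavy $t$, the support of $(U1_{\{h=t\}},Y)$ on $\{h\le t\}$ is cyclically monotone.

DEFINITION 2.5. The reference is *regular* if:

**(R1)** For each heavy $t$, every Lipschitz convex function is differentiable at $U$, a.s. on $\{h=t\}$.

**(R2)** For every increasing family $(K_t)_{0\le t\le1}$ of nonempty compact sets, $\langle U,\cdot\rangle$ has only one maximizer on $K_h$, a.s. on $\Omega_*$.

Convex functions are differentiable almost everywhere, so the reference is regular whenever the conditional law of $U$ given $h$ is absolutely continuous. For constant $h$, regularity is the condition which Gigli [11] showed to be sharp in Brenier's theorem.

## 3. THE REPRESENTATION GENERATED BY A REFERENCE

Let $Y$ be $(h,U)$-monotone. For $t<2$ let $K_t$ be the support of $Y$ on $\{h\le t\}$, and put $K_t=\mathbb R^p$ for $t\ge2$. Let $\kappa(y)=\inf\{t:y\in K_t\}$.

We define *prices* $\psi_t$, equal to $\infty$ outside $K_t$. If $t$ is not heavy, $\psi_t=0$ on $K_t$. If $t$ is heavy, Proposition 2.1 gives a convex $\psi$ with $u\in\partial\psi(y)$ for all $(u,y)$ in the support in (M2), and we put $\psi_t=\psi$ on $K_t$. When $\nu(h<t)>0$, every point of $\bigcup_{s<t}K_s$ minimizes $\psi$, and we normalize the minimum to be $0$. Thus

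$$\psi_t(y)=\infty\ \text{ if }t<\kappa(y),\qquad \psi_t(y)=0\ \text{ if }t>\kappa(y),\qquad \psi_t\ge0\ \text{ if }\nu(h<t)>0. \tag{1}$$

Almost surely, $\psi_h(Y)<\infty$ and

$$Y\ \text{ maximizes }\ y\mapsto\langle U,y\rangle-\psi_h(y). \tag{2}$$

On heavy levels this holds by construction. On $\Omega_*$, a.s., $Y\in K_s$ for all rational $s>h$, while (M1) gives $\langle U,Y-y\rangle\ge0$ for $y\in K_s$ and $s<h$. So (2) follows from Proposition 2.2(b).

We call $Y$ *strict* if the maximizer in (2) is a.s. unique.

LEMMA 3.1. *Two strict $(h,U)$-monotone r.v.'s which have the same conditional law given an event $B$ coincide a.s. on $B$.*

*Proof.* Call them $Y$ and $Y'$, and use primes for the objects attached to $Y'$. Put $\tau=\max(\kappa,\kappa')$ and
$$\delta(y)=\psi_{\tau(y)}(y)-\psi'_{\tau(y)}(y),$$
with $\infty-\infty=0$. Let $\varsigma$ be the sign of $\delta$ where $\delta\ne0$, and the sign of $\kappa-\kappa'$ elsewhere. Define
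$$f=\big(\varsigma\,(1+\tau),\ \delta\big),$$
and order its values lexicographically. The map $f$ is Borel, because $\delta$ vanishes unless $\tau$ lies in a certain countable set.

Fix $t\in[0,1]$. At points where $\psi_t$ or $\psi'_t$ is finite, let $\Delta=\psi_t-\psi'_t$. From (1) we obtain:

- If $\Delta=0$, then $\tau\le t$ and $(-1-t,0)\le f\le(1+t,0)$.
- If $0<\Delta<\infty$, then $\tau=t$ and $f=(1+t,\Delta)$.
- If $\Delta=\infty$, then $\kappa'\le t\le\kappa$ and $f\ge(1+t,\infty)$. Indeed, equality holds when $\kappa=t$. When $\kappa>t$ we have $\delta=\psi_\kappa\ge0$, so $\varsigma=1$.

The cases $\Delta<0$ are symmetric. Therefore $\Delta(y')>\Delta(y)$ implies $f(y')>f(y)$.

On $\{Y\ne Y'\}$, adding the two strict inequalities given by (2) yields $\Delta(Y')>\Delta(Y)$ with $t=h$. So $f(Y')\ge f(Y)$ a.s., strictly where $Y\ne Y'$. On $B$ the two sides have the same law. Their first coordinates, and then their second coordinates, must therefore agree a.s. on $B$. ∎

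THEOREM 3.2. *Let $(h,U)$ be regular. For every $Q$ there is an a.s. unique $(h,U)$-monotone r.v. $X_Q$ with law $Q$. It is a function of $(h,U)$, and $\{X_Q\}$ is a local representation.*

*Proof.* Every $(h,U)$-monotone r.v. is strict. On a heavy level, two maximizers of norm at most $R$ would be two subgradients at $U$ of the Lipschitz convex function $\sup_{\|y\|\le R}(\langle\cdot,y\rangle-\psi_t(y))$, which (R1) excludes. On $\Omega_*$, apply (R2) to the families $K_{\max(t,s)}\cap\{\|y\|\le R\}$, for the rational $s,R$ which make them nonempty. Uniqueness and (L) now follow from Lemma 3.1.

For existence, take for each integer $N$ a triple $(h,U,Y_N)$, on some probability space, such that $\mathscr L(Y_N)=Q$ and $(N^hU,Y_N)$ has cyclically monotone support. Let $(h,U,Y)$ be a limit in law along a subsequence. For a.e. $(a,b)$,
$$\langle U(a)-N^{h(b)-h(a)}U(b),\,Y_N(a)-Y_N(b)\rangle\ge0,$$
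which gives (M1) in the limit. On $\{h\le t\}$ we have $N^{h-t}U\to U1_{\{h=t\}}$, so Propositions 2.1 and 2.2(a) give (M2). By strictness, $Y$ is a function of $(h,U)$, and it can therefore be defined on $\Omega$.

Property (E) follows from uniqueness. If $Q_n\to Q$, every limit in law of $(h,U,X_{Q_n})$ satisfies (M1) and (M2) in the same way, so it has the law of $(h,U,X_Q)$. Proposition 2.2(a) gives (C). ∎

## 4. RANKS AND DIRECTIONS

In this section and the next we fix an arbitrary local representation, and call the r.v.'s $X_Q$ its *members*. The measure $\nu$ has no atoms. By (C), the members with values in a given compact set form a compact set for convergence in probability.

LEMMA 4.1. *Let $\nu(B)>0$.*

(a) *If $Y,Y'$ are finite-valued members, there are no distinct $y_1,\dots,y_k$, $k\ge2$, with $\nu(Y=y_i,Y'=y_{i+1})>0$ for all $i$ modulo $k$.*

(b) *Every law on a compact set $K$ is the conditional law given $B$ of a member with values in $K$.*

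(c) *Let $Y$ be a finite-valued member, $F$ a finite set and $\delta>0$. There is a finite-valued member $Y'$ which takes every point of $F$ on $B$ and satisfies $\nu(Y\ne Y'\mid B)<\delta$.*

*Proof.* (a) Otherwise choose subsets of these $k$ events with equal positive probabilities. Their union contradicts (L).

(b) For finite $K$, the map $Q\mapsto\mathscr L(X_Q\mid B)$ is a continuous map of a simplex into itself which sends each face into itself. Such a map has degree one and is onto. The general case follows by approximation and compactness.

(c) By (b), take a finite-valued member $Y'$ whose law given $B$ is $(1-\varepsilon)\mathscr L(Y\mid B)+\varepsilon\,\mathrm{Unif}(F)$. By (a), the values of $Y$ and $Y'$ can be numbered by an injection $f$ into $\{1,\dots,N\}$ so that $f(Y')\ge f(Y)$ a.s., with $N$ independent of $\varepsilon$. Then
$$\nu(Y\ne Y'\mid B)\le E[f(Y')-f(Y)\mid B]\le N\varepsilon.\qquad∎$$

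For $v\ne0$, let $A_t$ be the event on which the member with law $(1-t)\delta_0+t\delta_v$ equals $v$. By Lemma 4.1(a) these events increase with $t$, up to null sets. Hence $A_t=\{g_v>1-t\}$ for a uniform random variable $g_v$, which we call the *rank in direction $v$*. By (E), $g_{-v}=1-g_v$. By (C), $v\mapsto g_v$ is continuous in probability.

By Lemma 4.1(b) and (L), a finite-valued member $Y$ agrees on $\{Y\in\{y,y'\}\}$ with a member whose values are in $\{y,y'\}$. Consequently,

$$g_v(a)<g_v(b)\quad\text{for a.e. }(a,b)\text{ with }Y(b)-Y(a)=v\ne0. \tag{3}$$

In particular $Y$ is a.s. a function of finitely many ranks.

LEMMA 4.2. *There is a measurable map $m$ from $\Omega^2$ to the unit sphere, with $m(b,a)=-m(a,b)$ a.e., such that:*

(a) *For each $v\ne0$ and a.e. $(a,b)$, the number $\langle m(a,b),v\rangle$ is nonzero and has the sign of $g_v(b)-g_v(a)$.*

(b) *Every member satisfies $\langle m(a,b),Y(b)-Y(a)\rangle\ge0$ a.e.*

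(c) *For a.e. $(a,b,c)$, the vectors $m(a,b),m(b,c),m(c,a)$ span a plane and have $0$ in their convex hull. In particular $m(a,b)\ne-m(a,c)$.*

(d) *For a.e. $(a_0,\dots,a_k)$ and every $\eta>0$, there are events $B_0,\dots,B_k$ of positive probability such that $\|m-m(a_i,a_j)\|<\eta$ a.e. on $B_i\times B_j$ for $i\ne j$.*

*Proof.* Let $S(a,b)$ be the set of nonzero rational vectors $v$ with $g_v(a)<g_v(b)$. For a.e. pair it contains exactly one of $\pm v$, for each such vector.

It is also closed under addition. Otherwise there would be $u,v$ and events $A,B$ of positive probability such that $g_u$, $g_v$ and $g_{-u-v}$ are all larger on $B$ than on $A$. Take a member with values in $\{0,u,u+v\}$ which is uniform on $A$. It takes some value on $B$, and it takes the cyclically next value on $A$. This contradicts (3).

Thus no rational convex combination of points of $S(a,b)$ vanishes, and $0$ is not in its convex hull. There is therefore a unit vector $m(a,b)$ with $\langle m(a,b),\cdot\rangle\ge0$ on $S(a,b)$. Every rational $v$ with $\langle m(a,b),v\rangle>0$ belongs to $S(a,b)$. This makes $m$ unique, antisymmetric and measurable.

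(a) Suppose that $\langle m,v\rangle=0$ with positive probability. For some $w$, we also have $\langle m,w\rangle>0$ on a part of that set of positive probability. Take rational vectors $v_n^\pm=v\pm w/n+o(1/n)$. On that part, eventually $v_n^+\in S(a,b)$ and $v_n^-\notin S(a,b)$. Continuity of the ranks gives $g_v(a)=g_v(b)$ there, which is impossible because $g_v$ is uniform. The assertion about the sign follows by approximating $v$ with rational vectors.

(b) This follows from (3) and (a) for finite-valued members, and then from (C).

(c) By (a), no rational $v$ has a positive inner product with all three vectors, so $0$ is in their convex hull. If $m(a,b)$ and $m(a,c)$ span the same line, then a.s. this line is one of the countably many charged by the law of $m(a,\cdot)$. By (a), $m(b,c)$ a.s. lies on none of them. So the span is a plane. If $m(a,b)=m(c,a)$, the convex hull condition would make all three vectors parallel.

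(d) For each $i\ne j$ choose finitely many $v\in S(a_i,a_j)$ such that any unit vector having nonnegative inner product with all of them is within $\eta$ of $m(a_i,a_j)$. Separate $g_v(a_i)$ from $g_v(a_j)$ by a rational number. Let $B_i$ be defined by all the resulting inequalities satisfied by $a_i$. There are countably many events of this form, and a.e. point belongs to no null one. ∎

Write $b\prec a$ if $m(a,b)$ is an atom of the law of $m(a,\cdot)$. Almost everywhere,

$$m(a,b)=m(a,c)\ \text{ implies }\ b\prec a,\qquad\text{and}\qquad b\prec a\ \text{ implies }\ a\not\prec b. \tag{4}$$

The first assertion is Fubini's theorem. If the second failed, we would have $m(a,b')=m(a,b)=m(a',b)$ with positive probability. But $m(a,b')$ and $m(a',b)$ are independent and have no atoms.

If $m(o,a)\ne m(o,b)$, Lemma 4.2(c) lets us write
$$m(a,b)=\beta\,m(o,b)-\alpha\,m(o,a),\qquad\alpha,\beta\ge0.$$
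Put $r_o(a,b)=\beta/\alpha\in[0,\infty]$. If the outcomes were points of $\mathbb R^p$, this would be $\|b-o\|/\|a-o\|$. We have

$$r_o(b,a)=1/r_o(a,b),\qquad r_o(a,b)=0\iff m(a,b)=m(a,o). \tag{5}$$

## 5. RECOVERING THE REFERENCE

We begin with two lemmas in the plane. We say that $(a_1,\dots,a_k)$ is a *wheel around $o$* if the directions $m(o,a_i)$ go once around the circle in this order, with every consecutive angle in $(0,\pi)$. Indices are taken modulo $k$.

LEMMA 5.1. *Let $p=2$. For a.e. $(o,a_1,\dots,a_k)$ forming a wheel around $o$, either the ratios $r_o(a_i,a_{i+1})$ all lie in $(0,\infty)$ and have product $1$, or both $0$ and $\infty$ occur among them.*

*Proof.* Write $n_i=m(o,a_i)$ and $m_i=m(a_i,a_{i+1})=\beta_in_{i+1}-\alpha_in_i$. We must show that $\prod\alpha_i=\prod\beta_i$. Reversing the wheel exchanges the two products, so suppose that $\prod\beta_i>\prod\alpha_i$. Choose $\rho_i>\alpha_i/\beta_i$ with product $1$, and small $\delta_i>0$ with $\delta_{i+1}=\rho_i\delta_i$. Then $\beta_i\delta_{i+1}>\alpha_i\delta_i$.

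The polygons $\{y:\langle n_j,y\rangle\le1\ \forall j\}$ and $\{y:\langle n_j,y\rangle\le1+\delta_j\ \forall j\}$ each have $k$ sides. Let $s_i$ and $z_i$ be their respective vertices between sides $i$ and $i+1$. Then

$$\langle n_{i+1},z_i-s_i\rangle>0,\qquad\langle m_i,z_i-s_i\rangle>0,\qquad\langle n_j,z_i-s_{j-1}\rangle<0\quad(j\ne i,i+1). \tag{6}$$

Indeed, the first two quantities are $\delta_{i+1}$ and $\beta_i\delta_{i+1}-\alpha_i\delta_i$, and the third is close to $\langle n_j,s_i\rangle-1<0$.

Rotate the two polygons slightly in opposite senses, keeping (6), so that $s_{j-1}$ is the only maximizer of $\langle n_j,\cdot\rangle$ on the first and $z_j$ is its only maximizer on the second. Let $A,B_1,\dots,B_k$ be the events given by Lemma 4.2(d) for $o,a_1,\dots,a_k$. Take $\eta$ so small that all these strict inequalities survive an error $\eta$ in the directions.

Let $Z$ be a member with values in $\{z_i\}$ which is uniform on $A$. Since it takes $z_j$ on $A$, Lemma 4.2(b) forces $Z=z_j$ a.s. on $B_j$. Likewise there is a member with values in $\{s_i\}$ which is uniform on $A$ and equals $s_{j-1}$ on $B_j$. Perturbing the latter by Lemma 4.1(c), we obtain a finite-valued member $Y$ which takes every $s_i$ on $A$, takes $s_{j-1}$ on $B_j$, and takes every $z_i$ on $A\cup B_1\cup\dots\cup B_k$.

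We now use Lemma 4.2(b) to locate $z_i$. Because $Y$ takes $s_i$ on $B_{i+1}$, the first inequality in (6) prevents it from taking $z_i$ on $A$, and the second prevents it from doing so on $B_i$. Because $Y$ takes $s_{j-1}$ on $A$, the third excludes $B_j$ for $j\ne i,i+1$. Hence $Y$ takes $z_i$ on $B_{i+1}$.

It follows that $\nu(Y=z_i,Z=z_{i+1})>0$ for every $i$, contrary to Lemma 4.1(a). ∎

LEMMA 5.2. *Let $p=2$ and let $B$ be an event. For a.e. $o\in B$, the triples in $B^3$ which form a wheel around $o$ have positive probability.*

*Proof.* Suppose that the support of $m(o,\cdot)$ on $B$ lies in no closed half-plane bounded by a line through $0$. Then $0$ is interior to its convex hull. By Carathéodory's theorem, $0$ lies with positive probability in the convex hull of three sampled directions. No two of these are opposite, so they form a wheel.

If the lemma fails, we can therefore shrink $B$, keeping $\nu(B)>0$, and select a measurable angle $s$ on $B$ such that
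$$\langle m(a,b),e(s(a))\rangle\le0\quad\text{a.e. on }B^2,\qquad e(\tau):=(\cos\tau,\sin\tau).$$
We may assume that $s$ takes values in a compact interval $I$ of length less than $\pi/2$. By antisymmetry, also $\langle m(a,b),e(s(b))\rangle\ge0$. So $s$ has no atoms, by Lemma 4.2(a). Moreover, for a.e. $(a,b)\in B^2$ with $s(a)<s(b)$, there is $\zeta\in[s(a),s(b)]$ such that

$$\langle m(a,b),e(\tau)\rangle=\sin(\tau-\zeta)\quad\text{for all }\tau. \tag{7}$$

For fixed $\tau$, the function $\sin(\tau-\cdot)$ vanishes at most once on $I$. By (7), on each side of this zero, a rank in the direction $e(\tau)$ orders the outcomes as $s$ or as $-s$ does. Hence every rank, and therefore every member, is a.s. a function of $s$ on $B$.

By Lemma 4.1(b), take a member $Y$ with
$$\mathscr L(Y\mid B)=\tfrac12\delta_0+\tfrac12\mathscr L(e(s)\mid B).$$
Let $B_0=B\cap\{Y=0\}$, $B_1=B\setminus B_0$ and $\mu_i=\mathscr L(s\mid B_i)$. Since $Y$ is a function of $s$, the measures $\mu_0$ and $\mu_1$ are mutually singular. On $B_1$ write $Y=e(T)$ with $T\in I$. The law of $T$ given $B_1$ is $(\mu_0+\mu_1)/2$.

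For a.e. $(a,b)\in B_0\times B_1$, Lemma 4.2(b) gives $\langle m(a,b),e(T(b))\rangle\ge0$. By (7), $s(a)<s(b)$ implies $s(a)\le T(b)$, and $s(a)>s(b)$ implies $s(a)\ge T(b)$. If $G$ is the continuous distribution function of $\mu_0$, this says that $G(T)=G(s)$ a.s. on $B_1$.

Thus $(\mu_0+\mu_1)/2$ and $\mu_1$ have the same image under $G$. The image of $\mu_1$ is then that of $\mu_0$, namely the uniform law. So $\mu_1$ charges no interval on which $G$ is constant, and $\mu_1=\mu_0$. This is a contradiction. ∎

PROPOSITION 5.3. *For every $p\ge2$ there is a reference $(h,U)$ such that, for a.e. $(a,b)$, the vector $m(b,a)$ is a positive multiple of $U(a)$ if $h(b)<h(a)$, and of $U(a)-U(b)$ if $h(b)=h(a)$.*

*Proof.* We first explain how the planar lemmas apply. By Lemma 4.2(c) and Fubini's theorem, there is an orthogonal projection $\Pi$ onto a plane which is injective on the span of the directions of a.e. triple. The members with values in that plane form a planar local representation, whose directions are $\Pi m/\|\Pi m\|$.

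Up to null sets, this projection preserves the equalities $m(a,b)=m(a,c)$, and hence the relation $\prec$. It multiplies $r_o(a,b)$ by $\|\Pi m(o,b)\|/\|\Pi m(o,a)\|$. It is therefore enough to prove (8) and (10) below for $p=2$.

*Step 1.* We claim that, for a.e. $(o,a,b)$,

$$o\prec a\ \text{ and }\ o\not\prec b\quad\Longrightarrow\quad m(a,o)=m(a,b). \tag{8}$$

Suppose that this fails on a set of positive probability. For fixed $(a,b)$, consider the countably many events
$$B=\{c:\ m(a,c)=w,\ m(b,c)\in J\},$$
where $w$ is an atom of the law of $m(a,\cdot)$ and $J$ is an arc with rational end angles. By Fubini's theorem we can fix a triple violating (8) such that Lemma 5.2 holds at $o$ for each of these events containing $o$, and all the preceding a.e. statements hold for a.e. choice of further points.

By (4), no point of this triple sees the other two in the same direction. Writing $r=r_o$, we thus have $0<r(b,a)<\infty$. Measure angles from $m(o,b)$, in the sense for which $m(o,a)$ has angle $\gamma\in(0,\pi)$. Take $w=m(a,o)$ and an arc $J$ of length less than $\gamma$ containing $m(b,o)$.

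Choose a wheel around $o$ in $B^3$. None of its directions has angle $\pi$, so two of its points $c,d$ have angles with
$$0<\gamma_c<\pi<\gamma_d<\gamma_c+\pi.$$
By the definition of $B$ and (5), $r(a,c)=r(a,d)=0$. Since $o\not\prec b$, neither $m(b,c)$ nor $m(b,d)$ equals $m(b,o)$. Hence $r(b,c)>0$ and $r(d,b)<\infty$. Also $\gamma_d\ne\pi+\gamma$, by Lemma 4.2(c).

If $\gamma_d<\pi+\gamma$, then $(b,a,d)$ is a wheel whose ratios include $0$ but not $\infty$. This contradicts Lemma 5.1.

If $\gamma_d>\pi+\gamma$, then $m(o,d)\notin J$. So $m(o,d)\ne m(b,d)$, that is, $r(d,b)>0$. Moreover $\gamma_c>\gamma$, so $(b,a,c,d)$ is a wheel, and Lemma 5.1 forces $r(c,d)=\infty$. But then the ratios of the wheel $(b,c,d)$ include $\infty$ and not $0$. This contradiction proves (8).

*Step 2.* Put $D_a=\{c:c\prec a\}$ and $h(a)=\nu(D_a)$. By (8), for a.e. pair, $b\not\prec a$ implies $D_a\subset D_b$ up to a null set. In particular $h(b)<h(a)$ implies $b\prec a$, and by (4) the sets $D_a,D_b$ are a.s. nested.

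On a heavy level $L$, the set $D_a$ is consequently a.s. equal to one fixed set $D$. We have $\nu(D\cap L)=0$, again by (4). Hence, a.e.,

$$b\prec a\iff h(b)<h(a). \tag{9}$$

If $b,c\prec a$, then $c\not\prec b$ or $b\not\prec c$, so (8) gives $m(a,b)=m(a,c)$. There is thus a measurable unit vector $\theta(a)$ with $m(b,a)=\theta(a)$ for a.e. pair such that $h(b)<h(a)$. Set $U=\theta$ on $\Omega_*$.

*Step 3.* Let $t$ be heavy, $L=\{h=t\}$ and $M=\{h\le t\}$. By (4), (5) and (9), $r_o(a,b)$ is defined and lies in $(0,\infty)$ for a.e. $o,a\in L$ and $b\in M$. We claim that

$$r_o(a',a)\,r_o(a,b)=r_o(a',b)\quad\text{for a.e. }o,a',a\in L,\ b\in M. \tag{10}$$

If $a',a,b$ form a wheel around $o$, this is Lemma 5.1. Otherwise their directions lie in an open half-plane. Name them $x,y,z$ in angular order. By Lemma 5.2, choose a further wheel in $L^3$, and keep those of its points whose directions are outside the sector from $x$ to $z$. These points complete both $(x,y,z)$ and $(x,z)$ to wheels, all of whose ratios lie in $(0,\infty)$. Dividing the two identities of Lemma 5.1 gives $r_o(x,y)r_o(y,z)=r_o(x,z)$, which is equivalent to (10).

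Fix $o,a'\in L$ for which the preceding statements hold for a.e. $(a,b)$, and define
$$V(b)=r_o(a',b)\,m(o,b),\qquad b\in M.$$
By (10), $V(b)-V(a)$ is a positive multiple of $m(a,b)$ for a.e. $(a,b)\in L\times M$. On $M\setminus L$ both $m(o,\cdot)$ and $m(a',\cdot)$ are a.s. constant, so $V$ equals a constant $v_0$ there. Take $v_0=0$ if that set is null. Setting $U=V-v_0$ on $L$ completes the construction. ∎

## 6. THE CLASSIFICATION

THEOREM 6.1. *Let $p\ge2$. A family $\{X_Q\}$ with $\mathscr L(X_Q)=Q$ is a local representation on $\mathbb R^p$ if and only if there is a regular reference $(h,U)$ for which every $X_Q$ is $(h,U)$-monotone. In that case $X_Q$ is the a.s. unique $(h,U)$-monotone r.v. with law $Q$, and it is a function of $(h,U)$.*

*Proof.* In view of Theorem 3.2, only necessity remains. Take the reference of Proposition 5.3.

*Monotonicity.* Condition (M1) is Lemma 4.2(b). Let $t$ be heavy, $M=\{h\le t\}$ and $V=U1_{\{h=t\}}$. The same lemma gives, for every member,

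$$\langle V(a)-V(b),Y(a)-Y(b)\rangle\ge0\quad\text{a.e. on }M^2. \tag{11}$$

By (C) and Proposition 2.1, it suffices to prove (M2) for a finite-valued member $Y$. Let $(u_i,y_i)$, $1\le i\le k$, be points of the support of $(V,Y)$ on $M$. We may assume that the $y_i$ are distinct, since a cycle with a repeated $y_i$ splits into shorter ones.

For $\eta>0$, the events $B_i=M\cap\{\|V-u_i\|<\eta,\ Y=y_i\}$ have positive probability. Let $F$ be a finite set containing the $y_i$. Lemma 4.1(c) gives a member which takes each $z\in F$ on some $B_{i(z)}$, with $i(y_j)=j$. By (11), the map $T(z)=u_{i(z)}$ satisfies
$$\langle T(z)-T(z'),z-z'\rangle\ge-2\eta\|z-z'\|,\qquad z,z'\in F.$$
There are finitely many maps from $F$ to $\{u_1,\dots,u_k\}$. Letting $\eta\to0$, we find a monotone one with $T(y_i)=u_i$. By Tychonoff's theorem there is such a map on all of $\mathbb R^p$. Proposition 2.3 now gives $\sum\langle u_i,y_i-y_{i+1}\rangle\ge0$, which proves (M2).

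*Regularity.* By Lemma 4.2(a), the law of $U$ charges no affine hyperplane on a heavy level, and no linear hyperplane on $\Omega_*$. Hence finite-valued $(h,U)$-monotone r.v.'s are strict, also under any conditional probability $\nu(\cdot\mid B)$. By Lemmas 4.1(b) and 3.1, every finite-valued r.v. which is $(h,U)$-monotone under $\nu(\cdot\mid B)$ agrees on $B$ with a member having the same values.

We treat two cases together:

1. $B$ is a heavy level, and $\varphi_t=\varphi$ is convex and $R$-Lipschitz.
2. $B=\Omega_*$, and $\varphi_t$ is the support function of $K_t$, where $(K_t)$ is an increasing family of nonempty compact sets in the ball of radius $R$.

We must show that $\varphi_h$ is differentiable at $U$, a.s. on $B$.

In either case some member bounded by $R+1$ belongs to $\partial\varphi_h(U)$ a.s. on $B$. To see this, approximate $\varphi$ by maxima of finitely many supporting affine functions. In the second case, replace $K_t$ by the points of a sufficiently fine grid within distance $1/n$ of it. The gradients at $U$ of the approximating functions are finite-valued and $(h,U)$-monotone on $B$, so they agree there with members. A limit of these members has the required property.

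Suppose that differentiability fails with positive probability. Then for some coordinate vector $e$, the left and right derivatives $f^-,f^+$ of $\varphi_h$ at $U$ along $e$ satisfy $f^-<f^+$ on an event $A\subset B$ of positive probability. For a smooth compactly supported function $\eta$, consider in the respective cases
$$\varphi(u+\varepsilon\eta(u)e)+C\varepsilon\sqrt{1+\|u\|^2},\qquad\varphi_t\big(u+\varepsilon\eta(t)\langle u,e\rangle e\big)+C\varepsilon t\|u\|.$$
If $C=C(\eta,R)$ is large, these are again of the respective types. The first is convex, as one sees by writing $\varphi$ as a supremum of affine functions. The second is sublinear in $u$ and increasing in $t$.

Put $\xi=\eta(U)$ in the first case and $\xi=\eta(h)\langle U,e\rangle$ in the second. By the chain rule, a subgradient at $U$ of the perturbed function is within $O(\varepsilon)$ of $\partial\varphi_h(U+\varepsilon\xi e)$. Letting $\varepsilon\downarrow0$ and using compactness, we obtain a member $Y$, bounded by $R+2$, such that a.s. on $B$
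$$\langle Y,e\rangle=f^+\ \text{ where }\xi>0,\qquad\langle Y,e\rangle=f^-\ \text{ where }\xi<0.$$

The law of $U$, respectively of $h$, has no atoms on $A$. By approximating Rademacher functions we can therefore choose $\eta_1,\eta_2,\dots$ with $\nu(\xi_j\xi_k<0\mid A)\ge1/3$ for all $j\ne k$. The corresponding members are uniformly bounded and have no subsequence converging in probability. This contradicts (C). ∎

COROLLARY 6.2. *Let $\{X_Q\}$ be a local representation on $\mathbb R^p$, $p\ge2$, with reference $(h,U)$.*

(a) *Sums and positive multiples of members are members.*

(b) *If $\mathscr L(Y_N)=Q$ and $(N^hU,Y_N)$ has cyclically monotone support, then $(h,U,Y_N)\to(h,U,X_Q)$ in law.*

(c) *The reference can be taken with $h$ constant if and only if, for a.e. three outcomes, all six orderings occur among the ranks $g_v$ with $v$ rational. In that case $(U,X_Q)$ has cyclically monotone support for every $Q$, and it is an o.t.p. when second moments are finite.*

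*Proof.* Conditions (M1) and (M2) amount to a.e. inequalities which are linear in $Y$, and this gives (a). Part (b) is contained in the proof of Theorem 3.2.

If $h$ is constant, $g_v$ orders the outcomes as $\langle U,v\rangle$ does. Three independent copies of $U$ are a.s. not collinear, so all six orderings occur. Conversely, if the level in Proposition 5.3 is not constant, then $m(a,b)=m(a,c)$ with positive probability. For such triples $a$ is never ranked between $b$ and $c$. ∎

## 7. ALMOST SURE CONVERGENCE

For constant $h$ the next theorem is known [7, 13]. The last part of our proof adapts the cone argument of [7]. We do not know whether the conclusion holds for every regular reference.

THEOREM 7.1. *Let the conditional law of $U$ given $h$ be a.s. absolutely continuous, and let $\{X_Q\}$ be the representation generated by $(h,U)$. If $Q_n\to Q$ weakly, then $X_{Q_n}\to X_Q$ a.s.*

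*Proof.* Write $Y_n=X_{Q_n}$ and $Y=X_Q$. Since $Y_n\to Y$ in probability, each point of the support of $(U,Y)$ on a given event is a limit of points of the supports of $(U,Y_n)$ on that event, and likewise for $Y$ alone.

Let $S_t$ be the support of the conditional law of $(U,Y)$ given $h=t$. We claim that for a.e. $\omega$, with $t=h(\omega)$ and $u=U(\omega)$, every $(u',y')\in S_t$ is the limit of a sequence $(u_n',y_n')$ such that

$$\liminf_n\,\langle u'_n-u,\ y'_n-Y_n(\omega)\rangle\ge0. \tag{12}$$

On a heavy level this follows from (M2).

For the other levels, let $S^t$ be the support of $(U,Y)$ on $\{h>t\}$, and let $K_t$ be as in Section 3. For a.e. such $t$ we have $S_t\subset S^s$ for all rational $s<t$, and $S_t\subset\mathbb R^p\times K_s$ for all rational $s>t$. Proposition 2.2(b) then gives $S_t\subset S^t\cap(\mathbb R^p\times K_t)$. Applying (M1) to $Y_n$, we find $(u_n',y_n')\to(u',y')$ and $y_n''\to y'$ with
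$$\langle u_n',y_n'-Y_n(\omega)\rangle\ge0,\qquad\langle u,Y_n(\omega)-y_n''\rangle\ge0.$$
Their sum gives (12).

By (2), for a.e. $t$ the set $S_t$ lies in the subdifferential of the convex conjugate $\psi_t^*$. By absolute continuity, for a.e. $\omega$ this function is differentiable at $u$ with gradient $Y(\omega)$, and $u$ is a Lebesgue density point of the first projection of $S_t$.

Given $\varepsilon>0$, we can thus choose finitely many $(u^j,y^j)\in S_t$ with $\|y^j-Y(\omega)\|<\varepsilon$, such that every unit vector has inner product greater than $1/2$ with some $(u^j-u)/\|u^j-u\|$. Applying (12) to these points yields $\limsup_n\|Y_n(\omega)-Y(\omega)\|\le2\varepsilon$. ∎

Definition 1.1 makes sense in any separable Banach space.

THEOREM 7.2. *For every local representation on an infinite-dimensional separable Banach space there are finitely supported laws $Q_n\to\delta_0$ such that $\limsup_n\|X_{Q_n}\|\ge1$ a.s. Consequently, a separable Banach space has a local representation for which (C) holds with almost sure convergence if and only if it is finite-dimensional.*

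*Proof.* Fix $\varepsilon\in(0,1/4)$ and an event $A$ of positive probability. We construct a finite-valued member $Y$ with

$$\nu(\|Y\|>4\varepsilon)<\varepsilon,\qquad\nu(A\cap\{\|Y\|\ge1\})>0. \tag{13}$$

By Dvoretzky's theorem [9], there is a subspace of finite dimension $N>\varepsilon^{-3}$ with a Euclidean norm $|\cdot|$ satisfying $|y|\le\|y\|\le2|y|$. The members with values in it form a local representation on $\mathbb R^N$, to which Section 4 applies.

For some vector $v$ of an orthonormal basis, the mean of $\langle m,v\rangle^2$ over $A\times\Omega$ is at most $1/N$. So $\langle m,v\rangle<\varepsilon$ on a proportion greater than $1-\varepsilon$ of $A\times\Omega$. Let $F$ be a finite subset of $\{|z|=2\varepsilon\}$ such that $\max_{z\in F}\langle e,z\rangle>\varepsilon$ whenever $|e|=1$. By Lemma 4.2(a), on the same part of $A\times\Omega$ there is a.s. some $z\in F$ with $g_{z-v}(a)<g_{z-v}(b)$.

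Hence there are rational numbers $q_z$ such that the events
$$B=A\cap\{g_{z-v}<q_z\text{ for all }z\in F\},\qquad B'=\{g_{z-v}>q_z\text{ for some }z\in F\}$$
satisfy $\nu(B)>0$ and $\nu(B')>1-\varepsilon$. Let $Y$ be a member with values in $F\cup\{v\}$ which is uniform on $B$. It takes every $z\in F$ on $B$, so by (3) it does not take $v$ on $B'$. This proves (13).

Since $A$ was arbitrary, an exhaustion argument gives finitely many members which satisfy the first inequality in (13) and whose events $\{\|Y\|\ge1\}$ cover $\Omega$ up to probability $\varepsilon$. List these families one after another for $\varepsilon=2^{-j}$, $j\ge3$. Their laws converge to $\delta_0$, and the Borel–Cantelli lemma gives the first assertion.

In finite dimension, an almost surely continuous local representation is provided by Theorem 7.1, or by the quantile transform on the line. ∎
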